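\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\allowdisplaybreaks

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bPhi}{\overline{\Phi}}
\newcommand{\kl}{\mathrm{kl}}

\begin{document}

\title{An Exact Gaussian Lower Tail Bound for Product Measures\\ after Changing Boundedly Many Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lower bounds on tail probabilities are usually proved by a change of measure, which in finite samples loses a constant factor in the exponent. We show that for product measures this loss disappears once a bounded number of coordinates may be changed. Let $\mu,\nu$ be product probability measures with finite Kullback--Leibler divergence $D=D(\nu\|\mu)$, and let $A$ be any event with $\nu(A)\ge 1/2$. We prove that the points within Hamming distance $k_0$ of $A$ have $\mu$-probability at least $1-\Phi(\sqrt{2D})$. Here $k_0$ is a universal constant, whose least value we do not determine. There is no condition on the dimension, the coordinate spaces, or higher moments of the log-likelihood ratio. The bound is optimal for every $D$, whereas the optimal bound with no changes is of order $e^{-2D}$. If $1/2$ is replaced by a smaller level, no fixed radius restores the exponent $D$, and for such levels we prove a dimension-free blowing-up lemma. We deduce lower tail bounds with the exact Gaussian constant for statistics of independent variables with bounded differences, and give applications to estimation and to signal identification under data corruption.
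\end{abstract}

\section{Introduction}\label{sec:intro}

Lower bounds on tail probabilities decide whether a concentration inequality can be improved, and they underlie most impossibility results in statistics and information theory. The usual way to bound $\mu(A)$ from below is to find another measure $\nu$ under which $A$ is likely, and then to pay for the change of measure. The following consequence of the data processing inequality is the standard non-asymptotic form of this argument.

\begin{Proposition}[Change of measure]\label{pr:entropy}
If $\mu,\nu$ are probability measures with $D=D(\nu\|\mu)<\infty$ and $\nu(A)>0$, then
\[
\mu(A)\ge \exp\left(-\frac{D+\log 2}{\nu(A)}\right).
\]
\end{Proposition}

For a tail event, the natural $\nu$ moves the median of the statistic to the threshold, so $\nu(A)\approx1/2$. Proposition \ref{pr:entropy} then gives $e^{-2D}/4$, essentially the square of what large deviation theory predicts. Zhang and Zhou \cite{ZZ} developed lower tail bounds for generic random variables from the Paley--Zygmund inequality and a reverse Chernoff--Cram\'er bound. Their bounds also match the upper bounds only up to a constant factor in the exponent. For Gaussian shifts nothing is lost. Write $\bPhi=1-\Phi$ for the standard normal tail.

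\begin{Proposition}[Gaussian shift inequality; see \cite{KL}]\label{pr:gauss}
Let $\mu=N(0,I_n)$ and $\nu=N(\theta,I_n)$, so that $D=\|\theta\|_2^2/2$. If $\nu(A)\ge1/2$, then $\mu(A)\ge\bPhi(\sqrt{2D})$, and a half-space attains equality.
\end{Proposition}

Results of comparable precision are known for particular events. Zubkov and Serov \cite{ZS} and Harremo\"es \cite{Har} bounded the tails of the binomial law and of some other exponential families by expressions of the form $\bPhi(\sqrt{2D})$. Talagrand \cite{Tal} and Fan, Grama and Liu \cite{FGL} identified the Gaussian prefactor for sums under boundedness conditions. Hahn and Klass \cite{HK} treated arbitrary i.i.d.\ sums, with a factor $2$ between the upper and lower exponents.

For arbitrary events in a product space there are two main tools. The first is normal approximation of the log-likelihood ratio \cite{Str,PPV}, whose error depends on the second and third moments of that ratio. The second is the blowing-up lemma \cite{AGK,Mar}. It raises $\nu(A)$ to nearly one before Proposition \ref{pr:entropy} is applied, but it needs a Hamming neighborhood of radius much larger than $\sqrt n$. Reverse hypercontractivity \cite{LHV} refines this method, and leaves a term of order $\sqrt n$ in the exponent when the coordinate likelihood ratios are bounded.

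In this paper we show that Proposition \ref{pr:gauss} holds, with the same constant, for \emph{every} pair of product measures with $D<\infty$, provided that $A$ is replaced by its Hamming neighborhood $A_{k_0}$ of a universal radius $k_0$:
\begin{equation}\label{eq:main}
\nu(A)\ge\tfrac12\quad\Longrightarrow\quad \mu(A_{k_0})\ge\bPhi\big(\sqrt{2D}\big).
\end{equation}
The radius depends neither on the dimension nor on $D$. The paper is organized as follows.
\begin{itemize}[leftmargin=*]
\item Section \ref{sec:generic} states \eqref{eq:main} and shows that neither its right-hand side nor the level $1/2$ can be improved. It also gives weaker bounds for other levels and for radius one.
\item Sections \ref{sec:functions} and \ref{sec:specific} deduce a reverse Chernoff--Cram\'er bound for functions of independent variables with bounded differences, and bounds for antisymmetric statistics, random graphs and empirical measures.
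\item Section \ref{sec:applications} gives a finite-sample efficiency bound for estimators with bounded differences, and risk bounds for signal identification when $k_0$ coordinates may be corrupted. The proofs are in Section \ref{sec:proofs}.
\end{itemize}

\section{Generic Lower Bounds for Product Measures}\label{sec:generic}

Let $\Omega=\Omega_1\times\cdots\times\Omega_n$ be a product of measurable spaces. Throughout, $\mu=\bigotimes_i\mu_i$ and $\nu=\bigotimes_i\nu_i$ are product probability measures on $\Omega$, and
\[
D=D(\nu\|\mu)=\bbE_\nu\log\frac{d\nu}{d\mu}<\infty .
\]
For a measurable set $A$, let $A_k$ be the set of points that differ from some point of $A$ in at most $k$ coordinates. If $A_k$ is not measurable, $\mu(A_k)$ is its outer measure. Two measurable functions $f,g:\Omega\to[0,1]$ form a \emph{$k$-pair} if $f(x)\le g(y)$ whenever $x$ and $y$ differ in at most $k$ coordinates. An example is $f=1_A$, $g=1_{A'}$ with $A'\supseteq A_k$ measurable.

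We write $\kl(q,p)$ for the divergence of Bernoulli$(q)$ from Bernoulli$(p)$, $\varphi$ for the standard normal density, and $\wedge,\vee$ for minimum and maximum. The letters $C,c$ denote positive universal constants that may change from line to line. Known results are stated as propositions.

\begin{Theorem}[Exact Gaussian lower bound]\label{th:main}
There is a universal integer $k_0$ such that, for all product measures $\mu,\nu$ with $D<\infty$ and every $k_0$-pair $(f,g)$,
\begin{equation}\label{eq:functional}
\bbE_\mu g\ \ge\ \bPhi\big(\sqrt{2D}\big)+e^{-D}\left(\bbE_\nu f-\frac12\right).
\end{equation}
In particular, \eqref{eq:main} holds for every measurable $A$.
\end{Theorem}

Since $\bPhi(\sqrt{2D})\asymp e^{-D}/\sqrt{1+D}$, the theorem recovers the large deviation exponent and its Gaussian prefactor. For bounded $D$ it gives the value predicted by the central limit theorem, with no error term.

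The proof first reduces to two-point coordinates. It then runs through the coordinates in decreasing order of the jumps of their log-likelihood ratios, couples the two measures, and stops after a fixed number of disagreements. The inspected coordinates, however many there are, drop out of the likelihood ratio (Lemma \ref{lm:erase}). The resulting gain is typically a large multiple of the largest remaining jump, and this pays for the Berry--Esseen error of the remaining coordinates.

The same method gives explicit bounds at other levels and radii.

\begin{Theorem}[Dimension-free blowing-up]\label{th:levels}
Let $\mu,\nu$ be product measures with $D<\infty$, let $\nu(A)>0$, and put $s=2+\log(1/\nu(A))$. For every integer $m\ge30s$,
\[
\log\frac1{\mu(A_{2m})}\ \le\ \left(1+\frac{15s}{m}\right)(D+s)+2\sqrt{s(D+s)}.
\]
\end{Theorem}

\begin{Theorem}[One coordinate]\label{th:one}
For product measures $\mu,\nu$ with $D<\infty$ and every measurable $A$,
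\[
\mu(A_1)\ge\left(\nu(A)-\frac{25}{26}\right)e^{-D}.
\]
\end{Theorem}

By Theorem \ref{th:levels}, if $\nu(A)$ stays bounded below and $D\to\infty$, then any radius tending to infinity gives the exponent $(1+o(1))D$, whatever the dimension.

We next turn to optimality. Let $\beta_k(D)$ be the infimum of $\mu(A_k)$ over all dimensions, all product measures with $D(\nu\|\mu)\le D$, and all $A$ with $\nu(A)\ge1/2$.

\begin{Theorem}[Optimality]\label{th:optimal}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every $D\ge0$,
\[
\beta_0(D)=\frac{1-\sqrt{1-e^{-2D}}}2,\qquad \beta_k(D)=\bPhi\big(\sqrt{2D}\big)\quad\text{for all }k\ge k_0 .
\]
\item For every $\alpha\in(0,1/2)$ there is $c_\alpha>0$ with the following property. For each $k\ge1$ there are product measures with arbitrarily large finite $D$, and events $A$, such that
\[
\nu(A)\ge\alpha,\qquad \log\frac1{\mu(A_k)}\ge\left(1+\frac{c_\alpha}k\right)D .
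\]
When $C\le\log(1/\alpha)\le k$, one can replace $c_\alpha$ by $c\log(1/\alpha)$.
\end{enumerate}
\end{Theorem}

Thus $1/2$ is the lowest level at which a fixed radius restores the exponent $D$, and the relative loss $s/m$ in Theorem \ref{th:levels} has the right order for large $s$. Part (i) shows that $k_0\ge1$. We do not know whether Theorem \ref{th:main} holds with $k_0=1$.

\begin{Remark}[Both measures must be products]
Fix $k$ and $\beta\in(0,1/2)$, and let $n\to\infty$ on $\{0,1\}^n$. First take $\nu$ uniform, $A=\{\sum_i x_i\ge n/2\}$, and $\mu=\beta\nu(\cdot|A_k)+(1-\beta)\nu(\cdot|(A_k)^c)$. Alternatively, take $\mu$ uniform, $A$ a Hamming ball with $\mu(A)\to\beta$, and $\nu=\frac12\mu(\cdot|A)+\frac12\mu(\cdot|A^c)$. In both cases $\mu(A_k)\to\beta$ and $D\to\kl(1/2,\beta)$, so the neighborhood gains nothing over $\beta_0(D)$.
\end{Remark}

\section{Tail Bounds for Functions of Independent Random Variables}\label{sec:functions}

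Let $X=(X_1,\dots,X_n)$ have law $\mu$. A measurable $T:\Omega\to\bbR$ has \emph{sensitivity} $h$ if changing one coordinate changes $T$ by at most $h$. This is the hypothesis of McDiarmid's upper tail bound \cite{McD}. Define
\[
I_T(y)=\inf\left\{D(\nu\|\mu):\ \nu\text{ is a product measure},\ \nu(T\ge y)\ge1/2\right\},
\]
the least cost of moving the median of $T$ up to $y$ while keeping the coordinates independent. It is a median version of the mean-field rate function of nonlinear large deviations \cite{CD}.

\begin{Corollary}[Reverse Chernoff--Cram\'er bound]\label{cor:reverse}
If $X_1,\dots,X_n$ are independent and $T$ has sensitivity $h$, then
\[
\bbP\big(T(X)\ge x\big)\ \ge\ \bPhi\left(\sqrt{2I_T(x+k_0h)}\right),\qquad\forall x\in\bbR .
\]
\end{Corollary}

This follows from \eqref{eq:main}, because $A=\{T\ge x+k_0h\}$ satisfies $A_{k_0}\subseteq\{T\ge x\}$. The shift $k_0h$ should be compared with the scale $h\sqrt n$ of McDiarmid's inequality. We do not claim a matching upper bound for every $T$, since product measures need not describe the cheapest way for $T$ to deviate.

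\begin{Remark}[Randomized procedures]
Suppose a procedure is $\epsilon$-differentially private. That is, the probability $f(x)$ of any given set of outputs changes by a factor of at most $e^\epsilon$ when one coordinate of the input $x$ changes. Then $(f,1\wedge e^{k_0\epsilon}f)$ is a $k_0$-pair. Hence a set of outputs with probability at least $1/2$ under $\nu$ has probability at least $e^{-k_0\epsilon}\,\bPhi(\sqrt{2D})$ under $\mu$.
\end{Remark}

\section{Tail Bounds for Specific Models}\label{sec:specific}

\subsection{Antisymmetric Statistics}

A symmetry can identify the median under $\nu$ exactly, and then the bound is in closed form. Let $\iota_i$ be a measurable involution of $\Omega_i$, let $\iota x=(\iota_1x_1,\dots,\iota_nx_n)$, and let $\mu_i'$ be the law of $\iota_iX_i$.

\begin{Corollary}\label{cor:odd}
Suppose $X_1,\dots,X_n$ are independent, $T$ has sensitivity $h$, and $T(\iota x)=-T(x)$ for all $x$. Then
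\[
\bbP\big(T(X)\ge-k_0h\big)\ge\bPhi\big(\sqrt{2\mathcal B}\big),\qquad \mathcal B=-\sum_{i=1}^n\log\int\sqrt{d\mu_i\,d\mu_i'} .
\]
\end{Corollary}

For example, take independent samples $Y_1,\dots,Y_n\sim P$ and $Y_1',\dots,Y_n'\sim Q$, and let $\iota_i$ exchange the entries of $X_i=(Y_i,Y_i')$. The bound becomes
\[
\bPhi\left(2\sqrt{-n\log\textstyle\int\sqrt{dP\,dQ}}\right).
\]
For normal populations with a common variance, this is exactly the probability that the sample means are in the wrong order. For arbitrary laws $P,Q$ on $\bbR$, the bound applies to the Mann--Whitney statistic $n^{-2}\sum_{i,j}\mathrm{sign}(Y_i-Y_j')$ with $h=4/n$.

\subsection{Random Graphs and Empirical Measures}

The next two statements are direct cases of \eqref{eq:main}. They require neither monotonicity nor convexity.

\begin{Corollary}[Random graphs]
Suppose a random graph on $N$ vertices, with independent edges of probabilities $q_e$, has a property $\mathcal G$ with probability at least $1/2$. Let $0<p<1$. With probability at least $\bPhi\big(\sqrt{2\sum_e\kl(q_e,p)}\big)$, the graph $G(N,p)$ can be given property $\mathcal G$ by adding or deleting at most $k_0$ edges.
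\end{Corollary}

\begin{Corollary}[Empirical measures]
Let $\widehat P_n$ be the empirical measure of $n$ observations, and let $\mathcal M$ be a set of probability measures such that $\{\widehat P_n\in\mathcal M\}$ is measurable. If $Q^{\otimes n}(\widehat P_n\in\mathcal M)\ge1/2$, then with $P^{\otimes n}$-outer probability at least $\bPhi\big(\sqrt{2nD(Q\|P)}\big)$, the measure $\widehat P_n$ is within total variation distance $k_0/n$ of $\mathcal M$.
\end{Corollary}

Unlike the method of types, the last bound does not involve the size of the alphabet.

\section{Applications}\label{sec:applications}

\subsection{Finite-Sample Efficiency of Estimators}

\begin{Corollary}\label{cor:est}
Let $\{P_\theta:\theta\in\Theta\subseteq\bbR\}$ be any family of product measures on $\Omega$. Suppose an estimator $T$ has sensitivity $h$, and $P_\eta(T\ge\eta-b)\ge1/2$ for all $\eta\in\Theta$. Then
\[
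P_\theta\big(T\ge\eta-b-k_0h\big)\ge\bPhi\left(\sqrt{2D(P_\eta\|P_\theta)}\right),\qquad\forall\,\theta,\eta\in\Theta .
\]
\end{Corollary}

This is Corollary \ref{cor:reverse} with $\nu=P_\eta$. Consider a regular i.i.d.\ model with Fisher information $\mathcal I$, and let $b,h=o(n^{-1/2})$. For $\eta=\theta+t/\sqrt n$ with $t>0$, the right-hand side tends to $\bPhi(t\sqrt{\mathcal I})$, the asymptotic bound of Pfanzagl \cite{Pfa} for median unbiased estimators. For fixed $\eta$ it has the exponent of Bahadur \cite{Bah}. Those classical results do not assume bounded sensitivity. Under that assumption, Corollary \ref{cor:est} covers both regimes, and all those between, for each $n$ and without regularity conditions on the model.

\subsection{Signal Identification from Sparse Mixtures}

An observation in $\Omega$ is noise with law $P$ with probability $1-\varepsilon$, and signal with law $Q$ with probability $\varepsilon$. A rule declares a signal on a measurable set $A$. If an adversary may change $k$ coordinates of the observation, the misidentification rate is
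\[
M_k(A)=(1-\varepsilon)P(A_k)+\varepsilon Q\big((A^c)_k\big).
\]

\begin{Theorem}\label{th:signal}
Let $P,Q$ be mutually absolutely continuous product measures, and put $L=\log(dQ/dP)$ and $\tau=\log((1-\varepsilon)/\varepsilon)$. Suppose that for some $t\in(0,1)$ the probability measure $d\rho\propto e^{tL}dP$ satisfies $\bbE_\rho L=\tau$. Let $D_P=D(\rho\|P)$ and $D_Q=D(\rho\|Q)$. Then every rule satisfies
\[
M_{k_0}(A)\ge(1-\varepsilon)\bPhi\big(\sqrt{2D_P}\big)+\varepsilon\,\bPhi\big(\sqrt{2D_Q}\big).
\]
If $L$ has sensitivity $h$, the rule $A=\{L\ge\tau\}$ satisfies
\[
M_{k_0}(A)\le e^{k_0h}\left[(1-\varepsilon)e^{-D_P}+\varepsilon e^{-D_Q}\right].
\]
\end{Theorem}

\begin{Remark}[Comparison to previous results]
A suitable $t$ exists when $-D(P\|Q)<\tau<D(Q\|P)$. This corresponds to the middle regime of \cite[Section 5.2]{ZZ}, which treats the uncorrupted risk for Poisson mixtures with an unspecified constant in the exponent. Theorem \ref{th:signal} concerns the corrupted risk and general product measures. For a Gaussian shift, its lower bound equals the uncorrupted Bayes risk. The use of the intermediate measure $\rho$ goes back to \cite{SGB}.
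\end{Remark}

\section{Proofs of Main Results}\label{sec:proofs}

We use three known results.

\begin{Proposition}\label{pr:tools}
Let $V$ be a sum of independent centered random variables, each bounded by $R$ in absolute value, with $\sigma^2=\bbE V^2>0$. Let $Z\sim N(0,1)$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item (Berry--Esseen bounds \cite[Chapters 3--4]{CGS}.) We have $\sup_x|\bbP(V>x)-\bbP(\sigma Z>x)|\le CR/\sigma$, and $|\bbE\psi(V)-\bbE\psi(\sigma Z)|\le CR$ for every $1$-Lipschitz $\psi$.
\item (Bernstein's inequality \cite[Section 2.8]{BLM}.) For $s>0$, $\bbP(V>\sqrt{2s\sigma^2}+sR)\le e^{-s}$.
\item (Feige \cite{Fei}.) If $Y_i\ge0$ are independent with $\bbE Y_i\le1$, and $\delta>0$, then $\bbP(\sum_i(Y_i-\bbE Y_i)<\delta)\ge\frac{\delta}{1+\delta}\wedge\frac1{13}$.
\end{enumerate}
\end{Proposition}

\subsection{Reduction to Two-Point Coordinates}

Let $W_i=\log(d\nu_i/d\mu_i)-D(\nu_i\|\mu_i)$ and $W=\sum_iW_i$. Under $\nu$ the $W_i$ are independent, integrable and centered. For measurable $g\ge0$,
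\begin{equation}\label{eq:change}
\bbE_\nu[e^{-W}g]\le e^D\,\bbE_\mu g .
\end{equation}

We use the classical representation of a centered law as a mixture of centered two-point laws, familiar from the Skorokhod embedding \cite[Chapter 14]{Kal}. Draw independent pairs $\omega_i\in\Omega_i^2$ with laws
\[
\frac{W_i(z)-W_i(y)}{\bbE_\nu(W_i)_+}\,1_{\{W_i(y)<0<W_i(z)\}}\,\nu_i(dy)\nu_i(dz)+1_{\{W_i(y)=0\}}\,\nu_i(dy)\delta_y(dz),
\]
omitting the first term if $W_i=0$ almost surely. For a pair $(y,z)$ of the first kind, put
\[
w_i=W_i(z)-W_i(y)>0,\qquad p_i=-W_i(y)/w_i\in(0,1),\qquad q_i=1-p_i .
\]
Draw $B_i\sim\text{Bernoulli}(p_i)$, and select $z$ if $B_i=1$ and $y$ otherwise. For a pair of the second kind, select $y$. Integrating out the unselected point shows that the displayed law has mass one and that the selected point has law $\nu_i$.

Condition on $\omega=(\omega_1,\dots,\omega_n)$. Coordinates of the second kind are now constant, and we discard them. A $k$-pair $(f,g)$ restricts to a $k$-pair of functions of the independent bits $B_i$, and $W_i=w_i(B_i-p_i)$. Define
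\[
\Lambda_i=\log\bbE[e^{-W_i}\mid\omega]\ge0,\qquad\Lambda=\sum_i\Lambda_i,\qquad \Delta(u)=\bbE[f-e^{u-W}g\mid\omega].
\]
By \eqref{eq:change},
\begin{equation}\label{eq:reduce}
\bbE e^{\Lambda}\le e^D,\qquad \bbE_\nu f-e^{D+u}\,\bbE_\mu g\le\bbE\Delta(u),\quad\forall u\in\bbR .
\end{equation}

\subsection{Erasing Coordinates}\label{sec:erase}

Fix $\omega$ throughout this subsection. Coupling product measures coordinate by coordinate is the basis of Marton's proof \cite{Mar}. Moving a measure by a bounded distance before computing a divergence appears in \cite{FMTT}. Here we stop the coupling after a prescribed number of disagreements, and decompose both measures according to where it stops.

Let $I_+=\{i:p_i\le1/2\}$ and $I_-=\{i:p_i>1/2\}$. Put $s_i=\Lambda_i$ for $i\in I_+$ and $s_i=0$ for $i\in I_-$. Let $\pi_i$ be the law of $B_i$, and let $\lambda_i=e^{-s_i-W_i}\pi_i$, a finite measure on $\{0,1\}$. Write
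\begin{equation}\label{eq:split}
\pi_i=\kappa_i+\alpha_i,\qquad\lambda_i=\kappa_i+\beta_i,\qquad\kappa_i=\pi_i\wedge\lambda_i,
\end{equation}
and let $a_i,b_i$ be the total masses of $\alpha_i,\beta_i$. Then $\kappa_i$ has mass $1-a_i$.

\begin{Lemma}\label{lm:two}
For every $i$, we have $a_i>0$ and $p_iq_iw_i^2\le(2+w_i)\Lambda_i$. If $i\in I_+$, then $b_i=a_i$ and $\Lambda_i\ge a_iw_i/2$. If $i\in I_-$, then $\log(b_i/a_i)\ge w_i/2$.
\end{Lemma}

\begin{proof}
Drop the index on $p,q,w,a,b$. Let $\ell(x)=px+\log(q+pe^{-x})$ and $p(x)=pe^{-x}/(q+pe^{-x})$. Then $\Lambda_i=\ell(w)$, $\ell(0)=\ell'(0)=0$, and for $x\ge0$,
\[
\ell'(x)=p-p(x),\qquad \ell''(x)=p(x)(1-p(x))\ge pq\,e^{-x}.
\]
Hence $\ell(w)\ge pq(w-1+e^{-w})\ge pqw^2/(2+w)$, where we used $e^{-w}\ge(2-w)/(2+w)$.

If $i\in I_+$, then $\lambda_i$ is the Bernoulli$(p(w))$ law, so $a=b=\ell'(w)>0$. Since $p(x)\le1/2$ decreases in $x$, the function $\ell'$ is concave on $[0,w]$. Thus $\ell(w)\ge w\ell'(w)/2$.

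If $i\in I_-$, then $a=p(1-e^{-qw})>0$ and $b=q(e^{pw}-1)$. Since $p>q$ and $\sinh(x)/x$ increases on $(0,\infty)$,
\[
\frac ba=e^{w/2}\,\frac{q\sinh(pw/2)}{p\sinh(qw/2)}\ge e^{w/2}.\qedhere
\]
\end{proof}

Mark each index $i$ with probability $a_i$, independently of the other marks and of the bits. A \emph{scan} inspects the marks of distinct indices one at a time. Its next index, and its decision to stop, are determined by the marks already seen. Let $U$ be the set of inspected indices and $J\subseteq U$ the marked ones. Put
\begin{equation}\label{eq:gain}
\Gamma_+=\sum_{i\in U\cap I_+}\Lambda_i,\qquad\Gamma_-=\sum_{i\in J\cap I_-}\log\frac{b_i}{a_i},\qquad\Gamma=\Gamma_++\Gamma_-,\qquad V=\sum_{i\notin U}W_i .
\end{equation}

\begin{Lemma}[Erasure]\label{lm:erase}
If a scan always has $|J|\le k$ and $(f,g)$ is a $k$-pair, then
\[
\Delta(u)\le\bbE\big[(1-e^{u+\Gamma-V})_+\mid\omega\big],\qquad\forall u\in\bbR .
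\]
\end{Lemma}

\begin{proof}
For a set $S$ of indices, write $\pi_S=\bigotimes_{i\in S}\pi_i$, and similarly for the other measures. Let $\pi$ be the joint law of the bits. Follow the decision tree of the scan and apply \eqref{eq:split} at each inspected index, assigning $\kappa_i$ to the unmarked branch. Summing over the leaves $(U,J)$ gives
\[
\pi=\sum_{(U,J)}\kappa_{U\setminus J}\otimes\alpha_J\otimes\pi_{U^c},\qquad
e^{-W}\pi=\sum_{(U,J)}e^{\sum_{i\in U}s_i}\,\kappa_{U\setminus J}\otimes\beta_J\otimes(e^{-V}\pi_{U^c}).
\]
Fix a leaf, and let $F$ be the maximum of $f$ over the coordinates in $J$. Then $F$ does not depend on those coordinates, and $0\le f\le F\le g\le1$ because $|J|\le k$. By Lemma \ref{lm:two}, $\Gamma=\sum_{i\in U}s_i+\sum_{i\in J}\log(b_i/a_i)$. The contribution of the leaf to $\Delta(u)$ is therefore at most
\[
\prod_{i\in J}a_i\int F\,(1-e^{u+\Gamma-V})\,d\kappa_{U\setminus J}\,d\pi_{U^c}
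\le\prod_{i\in J}a_i\prod_{i\in U\setminus J}(1-a_i)\int(1-e^{u+\Gamma-V})_+\,d\pi_{U^c}.
\]
The factor before the last integral is the probability of the leaf. Sum over the leaves.
\end{proof}

Let $R=\max_{i\notin U}w_i$, with an empty maximum equal to zero. Given $\omega$ and the scan, $V$ is a sum of independent centered variables bounded by $R$. By Lemma \ref{lm:two}, its variance satisfies
\begin{equation}\label{eq:variance}
\sigma^2\le(2+R)\Lambda .
\end{equation}

For an integer $m\ge2$, the \emph{$m$-scan} is defined as follows. Inspect $I_-$ in decreasing order of $w_i$, breaking ties by index, until $m$ marks have been found or $I_-$ is exhausted. Then do the same in $I_+$. Thus $|J|\le2m$. Put $H=\sum_{i\in U\cap I_+}a_i$ if $m$ marks are found in $I_+$, and $H=\infty$ otherwise. Let $R_\pm=\max_{i\in I_\pm\setminus U}w_i$. Within each class, every inspected weight is at least every uninspected weight. Lemma \ref{lm:two} therefore gives
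\begin{equation}\label{eq:R}
R_-\le\frac{2\Gamma_-}m,\qquad R_+\le\frac{2\Gamma_+}H .
\end{equation}
The event $H\le x$ requires $m$ marks in the longest initial segment of $I_+$ on which $\sum a_i\le x$. By a union bound,
\begin{equation}\label{eq:H}
\bbP(H\le x\mid\omega)\le x^m/m!,\qquad\forall x>0 .
\end{equation}

\subsection{A Gaussian Comparison}

Let $Z\sim N(0,1)$, and let $Y$ be an independent standard exponential variable. For $d\ge0$ define
\begin{equation}\label{eq:G}
G(d)=\bbP(dZ>Y)=\int_0^\infty(1-e^{-dz})\varphi(z)\,dz=\frac12-e^{d^2/2}\,\bPhi(d).
\end{equation}
The integral shows that $G$ is increasing, concave and $1$-Lipschitz, with $G(0)=0$. In particular,
\begin{equation}\label{eq:Glower}
G(d)\ge G(1)(1\wedge d)\ge G(1)\frac r{1+r},\qquad\forall\,0\le r\le d^2 .
\end{equation}
Since $G(d)=\bbE\,\bPhi(Y/d)$ for $d>0$, it is also $1$-Lipschitz as a function of $1/d$.

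\begin{Lemma}\label{lm:gauss}
There are universal constants $C_0\ge1$ and $c_0>0$ with the following property. Let $V$ be a sum of independent centered variables bounded by $R$ in absolute value, with variance $\sigma^2\le(1+R)d^2$. For $t\ge0$ let $\Psi(t)=\bbE(1-e^{t-V})_+$. Then
\begin{align}
\Psi(t)&\le G(d)+\frac{C_0R}{1+\sigma+R},\label{eq:loss}\\
\Psi(t)&\le G(d)-\frac{c_0r}{1+\sigma+r}\qquad\text{if }t\ge C_0R\text{ and }0\le r\le t\wedge d^2.\label{eq:profit}
\end{align}
\end{Lemma}

\begin{proof}
If $\sigma=0$, then $\Psi(t)=0$ and both claims follow from \eqref{eq:Glower}. Assume $\sigma>0$. The function $v\mapsto(1-e^{t-v})_+=\bbP(t+Y<v)$ is a $1$-Lipschitz distribution function. The two bounds of Proposition \ref{pr:tools}(a) give
\[
\Psi(t)\le\bbP(\sigma Z>t+Y)+\frac{CR}{1+\sigma}.
\]
Restricting to the event $Y\le\sigma$, which has probability at least $\sigma/(1+\sigma)$, we find
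\[
G(\sigma)-\bbP(\sigma Z>t+Y)=\bbP(Y<\sigma Z\le t+Y)\ge\varphi(2)\frac{t\wedge\sigma}{1+\sigma}.
\]
If $d<\sigma$, then $d\ge\sigma/(1+R)$, and the two Lipschitz properties of $G$ give
\[
G(\sigma)-G(d)\le(\sigma-d)\wedge\left(\frac1d-\frac1\sigma\right)\le R\left(\sigma\wedge\frac1\sigma\right)\le\frac{2R}{1+\sigma}.
\]
If $d\ge\sigma$, then $G(\sigma)\le G(d)$. Altogether,
\begin{equation}\label{eq:compare}
\Psi(t)\le G(d)+\frac{CR-\varphi(2)(t\wedge\sigma)}{1+\sigma}.
\end{equation}
This proves \eqref{eq:loss}, because $\Psi(t)\le1$ and $1\wedge Cy\le(C+1)y/(1+y)$ for $y=R/(1+\sigma)$.

For \eqref{eq:profit}, put $\delta=G(1)/4<1$. If $\sigma\ge\delta t$ and $C_0$ is large enough, then \eqref{eq:compare} gives
\[
\Psi(t)\le G(d)-\frac{\varphi(2)\,\delta t}{2(1+\sigma)},
\]
which suffices. Now let $\sigma<\delta t$. Since $R\le t$, we also have $\sigma\le\sqrt{1+t}\,d\le2(1\vee t)d$. Hence
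\[
\Psi(t)\le\bbP(V>t)\wedge\bbE(V-t)_+\le\frac{\sigma^2}{t(1\vee t)}\le\frac{\delta\sigma}{1\vee t}\le2\delta(1\wedge d)\le\frac{G(d)}2 .
\]
Applying \eqref{eq:Glower} to the other half of $G(d)$ proves \eqref{eq:profit}.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

Fix $\omega$, put $d=\sqrt{2\Lambda}$, and run the $m$-scan with an integer $m\ge2C_0$ to be chosen. By \eqref{eq:variance}, Lemma \ref{lm:gauss} applies to $V$ conditionally on the scan. Define
\[
\gamma=\frac{\Gamma_+}{1+\sigma+\Gamma_+},\qquad
\chi(x)=\begin{cases}C_0(1+2/x),&0<x<2C_0,\\-c_0,&2C_0\le x\le\infty.\end{cases}
\]
We claim that, for every outcome of the scan,
\begin{equation}\label{eq:claim}
\Psi(\Gamma)\le G(d)+\gamma\,\chi(H).
\end{equation}
If $\Gamma\ge C_0R$, this follows from \eqref{eq:profit} with $r=\Gamma_+\le\Gamma\wedge\Lambda$, since $\chi\ge-c_0$. Suppose instead that $\Gamma<C_0R$. By \eqref{eq:R}, $C_0R_-\le\Gamma$. So $R=R_+\le2\Gamma_+/H$, which forces $H<2C_0$. The function $x\mapsto x/(1+\sigma+x)$ is increasing and concave and vanishes at zero. Hence
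\[
\frac R{1+\sigma+R}\le\left(1+\frac2H\right)\gamma,
\]
and \eqref{eq:claim} follows from \eqref{eq:loss}.

Next, \eqref{eq:H} gives $\bbP(H<2C_0\mid\omega)\le(2C_0)^m/m!$ and
\[
\bbE\big[H^{-1}1_{\{H<2C_0\}}\mid\omega\big]\le\int_0^\infty\frac{(x\wedge2C_0)^m}{m!}\,\frac{dx}{x^2}\le\frac{2(2C_0)^{m-1}}{m!}.
\]
Both bounds tend to zero as $m\to\infty$. We can therefore fix a universal $m$ such that $\bbE[\chi(H)\mid\omega]\le0$ for all $\omega$. Set $k_0=2m$.

Condition also on the marks in $I_-$, which are independent of those in $I_+$. Let $N$ be the position of the $m$th mark in $I_+$, with $N=\infty$ if there is none. As $N$ increases, $\Gamma_+$ and $H$ do not decrease and $\sigma$ does not increase. So $\gamma\ge0$ is a nondecreasing function of $N$, and $\chi(H)$ is a nonincreasing function of $N$. By Chebyshev's association inequality, the mean of $\gamma\chi(H)$ is at most the product of the two means, which is nonpositive. Lemma \ref{lm:erase} and \eqref{eq:claim} now give
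\[
\Delta(0)\le G\big(\sqrt{2\Lambda}\big).
\]

Finally, we average over $\omega$. The function $z\mapsto G(\sqrt{2\log z})$ is increasing and concave on $[1,\infty)$, as a composition of such functions. By \eqref{eq:reduce}, Jensen's inequality and \eqref{eq:G},
\[
\bbE_\nu f-e^D\,\bbE_\mu g\le\bbE\,G\big(\sqrt{2\Lambda}\big)\le G\big(\sqrt{2D}\big)=\frac12-e^D\,\bPhi\big(\sqrt{2D}\big).
\]
This is \eqref{eq:functional}. Taking $f=1_A$ and $g=1_{A'}$ for measurable $A'\supseteq A_{k_0}$ gives \eqref{eq:main}.\qed

\subsection{Proof of Theorem \ref{th:levels}}

Run the $m$-scan. Put $D'=D+s$ and $u=2\sqrt{sD'}+15sD'/m$. By \eqref{eq:reduce} and Lemma \ref{lm:erase},
\begin{equation}\label{eq:levels}
\nu(A)-e^{D+u}\mu(A_{2m})\le\bbP(V>u+\Gamma),
\end{equation}
where the probability is over $\omega$, the marks and the bits. Markov's inequality and \eqref{eq:reduce} give $\bbP(\Lambda>D')\le e^{-s}$. By \eqref{eq:H}, $\bbP(H\le m/e^2)\le e^{-m}\le e^{-s}$.

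Outside these two events, \eqref{eq:R} gives $R\le2e^2\Gamma/m\le15\Gamma/m$, and \eqref{eq:variance} gives $\sigma^2\le(2+R)D'$. Using $m\ge30s$ and the arithmetic--geometric mean inequality,
\[
\sqrt{2s\sigma^2}+sR\le2\sqrt{sD'}+\sqrt{\Gamma\cdot\frac{30sD'}m}+\frac\Gamma2\le u+\Gamma .
\]
Apply Proposition \ref{pr:tools}(b) conditionally on $\omega$ and the scan; the case $\sigma=0$ is trivial. The right-hand side of \eqref{eq:levels} is then at most $3e^{-s}$. Since $\nu(A)=e^{2-s}\ge4e^{-s}$, we obtain $\mu(A_{2m})\ge e^{-D'-u}$.\qed

\subsection{Proof of Theorem \ref{th:one}}

Fix $\omega$. Inspect all indices in decreasing order of $w_i$ and stop at the first mark, so that $|J|\le1$. If there is no mark, then $R=0$. If the mark is in $I_-$, Lemma \ref{lm:two} gives $\Gamma\ge R/2$. If it is in $I_+$, the same lemma gives $\Gamma\ge(R/2)\sum_{i\in U\cap I_+}a_i$. By a union bound, the probability that the mark is in $I_+$ and this last sum is at most $1/2$ does not exceed $1/2$. So $\Gamma\ge R/4$ with probability at least $1/2$.

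On that event, $V\le\Gamma$ with conditional probability at least $1/13$. This is trivial if $R=0$. Otherwise it follows from Proposition \ref{pr:tools}(c), with $Y_i=w_iB_i/R$ for $i\notin U$ and $\delta=1/4$. Lemma \ref{lm:erase} gives $\Delta(0)\le25/26$, and \eqref{eq:reduce} completes the proof.\qed

\subsection{Proof of Theorem \ref{th:optimal}}

All the examples have $\nu=\text{Bernoulli}(1/2)^{\otimes n}$ and $\mu=\text{Bernoulli}(p)^{\otimes n}$ with $p\le1/2$. Then $D(\nu\|\mu)=-(n/2)\log(4p(1-p))$. Write $|x|=\sum_ix_i$.

(i) If $\mu(A)\le1/2\le\nu(A)$, the data processing inequality gives $D\ge\kl(1/2,\mu(A))$. Solving for $\mu(A)$ gives the stated value of $\beta_0(D)$, which is attained with $n=1$.

For $k\ge k_0$, Theorem \ref{th:main} gives $\beta_k(D)\ge\bPhi(\sqrt{2D})$. For the converse, choose $p$ with $4p(1-p)=e^{-2D/n}$, and let $A=\{|x|\ge n/2\}$. As $n\to\infty$, we have $\sqrt n(1-2p)\to\sqrt{2D}$. By the central limit theorem, $\mu(A_k)=\mu(|x|\ge n/2-k)\to\bPhi(\sqrt{2D})$.

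(ii) Let $A=\{|x|\ge n/2+2k\}$. Then $\mu(A_k)\le2^np^{n/2+k}$. Fix $n$ and let $p\to0$. We have $D\sim(n/2)\log(1/p)\to\infty$, and eventually $\log(1/\mu(A_k))\ge(1+k/n)D$.

It remains to choose $n$ so that $\nu(A)\ge\alpha$. Every atom of $\mathrm{Bin}(n,1/2)$ is at most $n^{-1/2}$, so $\nu(A)\ge1/2-2k/\sqrt n$. The choice $n=\lceil4k^2/(1/2-\alpha)^2\rceil$ proves the first claim. For the second, the Rademacher bound of \cite[Section 4.4]{ZZ} states that $\nu(A)\ge c\exp(-Ck^2/n)$ when $n\ge8k$. Hence, if $C\le\log(1/\alpha)\le k$, we may take $n=\lceil C'k^2/\log(1/\alpha)\rceil$ with a large universal $C'$.\qed

\subsection{Proof of Corollary \ref{cor:odd}}

Assume $\mathcal B<\infty$, since otherwise there is nothing to prove. Let $r_i$ be the density of $\mu_i$ with respect to the $\iota_i$-invariant measure $\mu_i+\mu_i'$. Then $r_i'=r_i\circ\iota_i$ is the density of $\mu_i'$. Let $\nu_i$ have density proportional to $\sqrt{r_ir_i'}$. Each $\nu_i$ is $\iota_i$-invariant, so $T$ is symmetric under $\nu$ and $\nu(T\ge0)\ge1/2$.

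The function $\log(r_i'/r_i)$ is $\nu_i$-integrable, because $\sqrt{r_ir_i'}\,|\log(r_i'/r_i)|\le r_i+r_i'$. It is odd under $\iota_i$, so its $\nu_i$-mean is zero. Hence $D(\nu_i\|\mu_i)=-\log\int\sqrt{d\mu_i\,d\mu_i'}$, and $I_T(0)\le\mathcal B$. Apply Corollary \ref{cor:reverse}.\qed

\subsection{Proof of Theorem \ref{th:signal}}

The measure $\rho$ is a product measure, and $L$ is $\rho$-integrable because $0<t<1$. Comparing $\rho$-means identifies the constants in
\begin{equation}\label{eq:rho}
\log\frac{d\rho}{dP}=D_P+t(L-\tau),\qquad\log\frac{d\rho}{dQ}=D_Q-(1-t)(L-\tau).
\end{equation}
Subtracting gives $D_P-D_Q=\tau$, that is, $(1-\varepsilon)e^{-D_P}=\varepsilon e^{-D_Q}$. Theorem \ref{th:main} with $\nu=\rho$ yields
\begin{align*}
P(A_{k_0})&\ge\bPhi\big(\sqrt{2D_P}\big)+e^{-D_P}\big(\rho(A)-1/2\big),\\
Q\big((A^c)_{k_0}\big)&\ge\bPhi\big(\sqrt{2D_Q}\big)-e^{-D_Q}\big(\rho(A)-1/2\big).
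\end{align*}
Multiply by $1-\varepsilon$ and $\varepsilon$, respectively, and add. The terms containing $\rho(A)$ cancel, which proves the lower bound.

For $A=\{L\ge\tau\}$ we have $A_{k_0}\subseteq\{L\ge\tau-k_0h\}$ and $(A^c)_{k_0}\subseteq\{L\le\tau+k_0h\}$. By \eqref{eq:rho}, the first set has $P$-probability at most $e^{k_0h-D_P}$, and the second has $Q$-probability at most $e^{k_0h-D_Q}$.\qed

\begin{thebibliography}{99}\small

\bibitem{AGK} R.~Ahlswede, P.~G\'acs and J.~K\"orner. Bounds on conditional probabilities with applications in multi-user communication. \emph{Z. Wahrsch. Verw. Gebiete} 34 (1976), 157--177.

\bibitem{Bah} R.~R. Bahadur. On the asymptotic efficiency of tests and estimates. \emph{Sankhy\=a} 22 (1960), 229--252.

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{CD} S.~Chatterjee and A.~Dembo. Nonlinear large deviations. \emph{Adv. Math.} 299 (2016), 396--450.

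\bibitem{CGS} L.~H.~Y. Chen, L.~Goldstein and Q.-M. Shao. \emph{Normal Approximation by Stein's Method}. Springer, 2011.

\bibitem{FGL} X.~Fan, I.~Grama and Q.~Liu. Sharp large deviation results for sums of independent random variables. arXiv:1206.2592.

\bibitem{Fei} U.~Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. \emph{SIAM J. Comput.} 35 (2006), 964--984.

\bibitem{FMTT} V.~Feldman, I.~Mironov, K.~Talwar and A.~Thakurta. Privacy amplification by iteration. \emph{Proc. 59th IEEE FOCS} (2018), 521--532.

\bibitem{HK} M.~G. Hahn and M.~J. Klass. Approximation of partial sums of arbitrary i.i.d.\ random variables and the precision of the usual exponential upper bound. \emph{Ann. Probab.} 25 (1997), 1451--1470.

\bibitem{Har} P.~Harremo\"es. Bounds on tail probabilities in exponential families. arXiv:1601.05179.

\bibitem{Kal} O.~Kallenberg. \emph{Foundations of Modern Probability}, 2nd ed. Springer, 2002.

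\bibitem{KL} J.~Kuelbs and W.~V. Li. Some shift inequalities for Gaussian measures. In \emph{High Dimensional Probability}, Progr. Probab. 43, Birkh\"auser, 1998, 233--243.

\bibitem{LHV} J.~Liu, R.~van Handel and S.~Verd\'u. Second-order converses via reverse hypercontractivity. \emph{Math. Stat. Learn.} 2 (2019), 103--163.

\bibitem{Mar} K.~Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory} 32 (1986), 445--446.

\bibitem{McD} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, Cambridge University Press, 1989, 148--188.

\bibitem{Pfa} J.~Pfanzagl. On the asymptotic efficiency of median unbiased estimates. \emph{Ann. Math. Statist.} 41 (1970), 1500--1509.

\bibitem{PPV} Y.~Polyanskiy, H.~V. Poor and S.~Verd\'u. Channel coding rate in the finite blocklength regime. \emph{IEEE Trans. Inform. Theory} 56 (2010), 2307--2359.

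\bibitem{SGB} C.~E. Shannon, R.~G. Gallager and E.~R. Berlekamp. Lower bounds to error probability for coding on discrete memoryless channels. I. \emph{Inform. Control} 10 (1967), 65--103.

\bibitem{Str} V.~Strassen. Asymptotische Absch\"atzungen in Shannons Informationstheorie. \emph{Trans. Third Prague Conf. Information Theory} (1962), 689--723.

\bibitem{Tal} M.~Talagrand. The missing factor in Hoeffding's inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 31 (1995), 689--702.

\bibitem{ZZ} A.~R. Zhang and Y.~Zhou. On the non-asymptotic and sharp lower tail bounds of random variables. \emph{Stat} 9 (2020), e314.

\bibitem{ZS} A.~M. Zubkov and A.~A. Serov. A full proof of universal inequalities for the distribution function of the binomial law. arXiv:1207.3838.

\end{thebibliography}

\end{document}
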